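\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Asymptotic Optimality of Golub-Kahan Bidiagonalization among All Matrix-Vector Methods: Low Rank Approximations under Regularly Varying Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LSQR replaces the matrix $A$ of a linear discrete ill-posed problem by a rank $k$ approximation that costs $2k$ products with $A$ and $A^T$. For algebraically decaying singular values, this approximation is observed to lose its near best accuracy after a few steps. {\em Could any other method do better at the same cost?} Let $\sigma_j=j^{-\alpha}L(j)$ with $\alpha>0$ and $L$ slowly varying, and put $\kappa_\alpha=\int_0^1(1-x^{2\alpha})^{-1/2}dx$. Consider the matrices of rank $r\gg k$, with both dimensions at least $r+2k+1$, whose nonzero singular values equal the $\sigma_j$ up to a relative tolerance that tends to zero sufficiently slowly. We prove that, in exact arithmetic and as $k\to\infty$, the smallest 2-norm error that can be guaranteed on this class with $2k$ products is $(\kappa_\alpha^\alpha+o(1))\sigma_{k+1}$. The lower bound covers every adaptive randomized method. The vectors, the division of the products between $A$ and $A^T$, and the rank of the output are all unrestricted. Randomized block Golub-Kahan bidiagonalization approaches the bound with no assumption on gaps or multiplicities. For $\sigma_j=\zeta j^{-\alpha}$, the approximation in LSQR attains it if the first $k$ Fourier coefficients of the right-hand side are not exponentially small. The lower bound and the block result extend to more general singular value distributions that satisfy a convexity condition.
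\end{abstract}

\section{Introduction and Preliminaries}\label{intro}

We are interested in the large-scale problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\|Ax-b\|,\qquad A\in\R^{m\times n},\quad b=Ax_{true}+e,
\end{equation}
in which $e$ is noise and the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $A$ decrease gradually to zero. The standard model $\sigma_j=\zeta j^{-\alpha}$ describes moderately ill-posed problems for $\alpha>1$ and mildly ill-posed ones for $\frac12<\alpha\le1$. Typically $A$ is accessible only through products $Ax$ and $A^Ty$.

In $k$ steps, Golub-Kahan bidiagonalization \cite{gk} uses $2k$ such products. It produces an orthonormal basis $Q_k$ of $\mathcal K_k(A^TA,A^Tb)$ and a factorization $AQ_k=P_{k+1}B_k$ with $B_k$ bidiagonal. The $k$th LSQR iterate \cite{ps} is the minimum norm solution of \eqref{problem} with $P_{k+1}B_kQ_k^T$ in place of $A$. The quality of this replacement is measured by
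\begin{equation}\label{gammak}
\gamma_k=\|A-P_{k+1}B_kQ_k^T\|=\|A(I-Q_kQ_k^T)\|\ge\sigma_{k+1}.
\end{equation}

Jia \cite{jia18,jia20} calls a rank $j$ matrix $C$ a {\em near best} approximation to $A$ if
\begin{equation}\label{near}
\|A-C\|<\tfrac12(\sigma_j+\sigma_{j+1}).
\end{equation}
His comparison of LSQR with the truncated singular value decomposition (TSVD) rests on this property and on the convergence of the Ritz values, the singular values of $B_k$, in natural order. For a fixed $\alpha$, his sufficient conditions hold only for small $k$. The experiments in \cite{jia20} show that both properties are indeed lost within ten steps for $\alpha=2,1,0.6,0.3$. The same paper studies general rank $k$ approximations, including those behind CGME, GMRES and RRGMRES. It also shows that, in the presence of multiple singular values, the process sees only one copy of each. These findings raise the following question: {\em Is the loss of accuracy a defect of Golub-Kahan bidiagonalization, or is it forced on every method that uses the same number of products?}

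Much is known about Krylov methods themselves. For matrices with a limiting eigenvalue distribution, the convergence of Ritz values is governed by the constrained energy problem of Rakhmanov \cite{rakh}; see Kuijlaars \cite{kuij} and Beckermann and Kuijlaars \cite{bk}. That theory predicts the constant found below for the single-vector process, but it does not address other methods. For randomized Krylov methods, bounds that hold up to constant and logarithmic factors are given in \cite{chen,mmm,mm}, and the effect of clusters is studied in \cite{shao}.

Lower bounds for arbitrary adaptive methods are more recent. Simchowitz, El Alaoui and Recht \cite{ser} and Braverman {\em et al.} \cite{bhsw} obtained them from Gaussian and Wishart ensembles. We use their idea of conditioning a random matrix on the answers received. Bakshi and Narayanan \cite{bn} and Zhang {\em et al.} \cite{zhang} treat low rank approximation, and Derezi\'nski, Epperly and Meyer \cite{dem} treat linear systems. These works concern the worst case over spectra and leave constant or logarithmic factors open. An exact count is known for recovering a matrix of exactly rank $k$ \cite{ht}. We know of no published result that gives the leading constant for a prescribed decay of the singular values.

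We determine this constant. Put
\begin{equation}\label{kappa}
\kappa_\alpha=\int_0^1\frac{dx}{\sqrt{1-x^{2\alpha}}}>1 .
\end{equation}
For regularly varying singular values of index $-\alpha$, Theorem~\ref{main} shows that the least error attainable with $2k$ products is $(\kappa_\alpha^\alpha+o(1))\sigma_{k+1}$. For example, the factor is $\sqrt2$ for $\alpha=\frac12$ and $\pi/2$ for $\alpha=1$. The result is asymptotic and assumes exact arithmetic. Its lower bound needs a relative perturbation $o(1)$ of the prescribed singular values, and left and right null spaces of dimension at least $2k+1$. It imposes no structure on the method.

The idea of the lower bound is the following. We select $O(k)$ of the prescribed singular values so that they are typical of a random matrix whose density is a Gaussian density times a {\em log-convex} function. This property survives restriction to any affine subspace, and hence any sequence of products from either side. The Gaussian correlation inequality then shows that the unexplored block is at least as hard to estimate as a Gaussian matrix. With the right selection, the norm of this Gaussian matrix is asymptotically the error of Golub-Kahan bidiagonalization.

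Section~\ref{model} specifies the methods and the singular value distributions. Section~\ref{gauss} establishes the Gaussian comparison, and Section~\ref{lower} derives the lower bound from it. Section~\ref{upper} proves matching upper bounds in the multiple and simple singular value cases. Section~\ref{impl} combines the results and discusses near best approximations, and Section~\ref{concl} concludes.

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. The compact SVD of a matrix of rank $r$ is $A=U\Sigma V^T=\sum_{j=1}^r\sigma_j(A)u_jv_j^T$, with singular values repeated according to multiplicity. A standard Gaussian matrix has independent $N(0,1)$ entries. All limits are taken as $k\to\infty$ unless stated otherwise.

\section{Matrix-vector methods and the distribution of the singular values}\label{model}

A {\em method with $T$ products} works in at most $T$ stages. At each stage it either selects $x\in\R^n$ and receives $Ax$, or selects $y\in\R^m$ and receives $A^Ty$. At the end it returns a matrix $C\in\R^{m\times n}$. Every selection, and the output, is a Borel function of the earlier answers and of a random seed independent of $A$. The rank of $C$ and the amount of other work are unrestricted. When $A$ is random, the method may depend on its distribution.

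Let $\omega_t$ be the arcsine probability measure on $[0,t]$, with density $1/(\pi\sqrt{\lambda(t-\lambda)})$. Its logarithmic potential is classical \cite{st}:
\begin{equation}\label{arcsine}
\int\log|\lambda-y|\,d\omega_t(y)=\log\frac t4+G\Big(\frac\lambda t\Big),\qquad\lambda\ge0 .
\end{equation}
Here $G=0$ on $[0,1]$ and $G(\lambda)=\operatorname{arccosh}(2\lambda-1)$ for $\lambda>1$. In the latter range, $G'(\lambda)=1/\sqrt{\lambda(\lambda-1)}$ and $\log\lambda\le G(\lambda)\le\log4\lambda$.

Suppose that for every $k$ we are given numbers $\sigma_1\ge\cdots\ge\sigma_r>0$ and a scale $\gamma_k^*>0$, all of which may depend on $k$, as may $r$. Put $\lambda_j=(\sigma_j/\gamma_k^*)^2$.

\begin{assumption}\label{ass}
There is a nonincreasing function $\tau:(0,\infty)\to[0,\infty)$, with $\int_1^\infty\tau(t)\,dt=1$ and $\tau(t)=O(t^{-1-c})$ at infinity for some $c>0$, such that the measure
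\[
\mu=\int_0^\infty\omega_t\,\tau(t)\,dt
\]
satisfies
\begin{equation}\label{count}
k^{-1}\#\{j:\lambda_j>a\}\to\mu((a,\infty))\quad\text{for every }a>0 .
\end{equation}
Moreover, for some fixed integer $h_0\ge1$,
\begin{equation}\label{tail}
\sum_{\lambda_j\le1}\lambda_j^{h_0}=O(k).
\end{equation}
\end{assumption}

The assumption places no condition on individual gaps. It is unaffected by a uniform relative perturbation $o(1)$ of the $\sigma_j$.

\begin{remark}
Mixtures of arcsine measures describe the spectra of Jacobi matrices with slowly varying entries \cite{kva}. In that picture, $k\int_t^\infty\tau$ is the number of bidiagonalization steps that bring the scaled squared error down to $t$. The monotonicity of $\tau$ says that this cost is a convex function of $t$. The proofs do not use this interpretation.
\end{remark}

Recall that a positive function $L$ is slowly varying if $L(xj)/L(j)\to1$ as $j\to\infty$ for every $x>0$; see \cite{bgt}.

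\begin{proposition}\label{regvar}
Let $\sigma_j=j^{-\alpha}L(j)$ be nonincreasing, with $\alpha>0$ and $L$ slowly varying, and let $r/k\to\infty$. Then Assumption~\ref{ass} holds with
\[
\gamma_k^*=\kappa_\alpha^\alpha\sigma_k,\qquad\tau(t)=st^{-s-1},\qquad s=\frac1{2\alpha}.
\]
\end{proposition}

\begin{proof}
If $j/k\to x>0$, then $\lambda_j\to(\kappa_\alpha x)^{-2\alpha}$. By monotonicity, the left-hand side of \eqref{count} therefore tends to $a^{-s}/\kappa_\alpha$. The substitution $t=\lambda/x$ shows that $\mu$ has the density
\[
\int_\lambda^\infty\frac{st^{-s-1}\,dt}{\pi\sqrt{\lambda(t-\lambda)}}=\frac{B(s+\frac12,\frac12)}{\pi}\,s\lambda^{-s-1},
\]
where $B$ is the Beta function. Since $\kappa_\alpha=sB(s,\frac12)=\pi/B(s+\frac12,\frac12)$, this proves \eqref{count}. Potter's bound \cite[Theorem 1.5.6]{bgt} gives $\sigma_j\le2\sigma_k(j/k)^{-\alpha/2}$ for $j\ge k$ and $k$ large. Hence \eqref{tail} holds for any integer $h_0>1/\alpha$.
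\end{proof}

Besides the model $\sigma_j=\zeta j^{-\alpha}$, the proposition covers the separable two-dimensional spectrum $\{(il)^{-\alpha}\}_{i,l\ge1}$. This spectrum has $\sigma_j\sim(j^{-1}\log j)^\alpha$ and unbounded multiplicities.

\section{A comparison of the unexplored block with a Gaussian matrix}\label{gauss}

We use the Gaussian correlation inequality of Royen \cite{royen}: if $Z$ is a centered Gaussian vector and $K_1,K_2$ are closed convex sets symmetric about the origin, then
\begin{equation}\label{gci}
\PP(Z\in K_1\cap K_2)\ge\PP(Z\in K_1)\,\PP(Z\in K_2).
\end{equation}
The consequence of \eqref{gci} that we need also follows from an earlier inequality of Harg\'e \cite{harge}.

\begin{theorem}\label{compare}
Let $A\in\R^{m\times n}$ have a probability density proportional to
\[
\exp\Big(-\frac{\|A\|_F^2}{2\varsigma^2}+\Phi(A)\Big),
\]
where $\varsigma>0$ and $\Phi:\R^{m\times n}\to\R$ is convex. Let $C$ be the output of a method that makes at most $k_1<m$ products with $A^T$ and at most $k_2<n$ products with $A$. Then for every $t>0$,
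\[
\PP(\|A-C\|\le t)\le\PP(\varsigma\|\Gamma\|\le t),
\]
where $\Gamma$ is an $(m-k_1)\times(n-k_2)$ standard Gaussian matrix.
\end{theorem}

\begin{proof}
Fix the seed. After omitting redundant products and adding new ones, we may assume that the inputs to $A^T$ and to $A$ span spaces of dimensions exactly $k_1$ and $k_2$. Let the columns of $P_\perp$ and $Q_\perp$ be orthonormal bases of their orthogonal complements.

Given the first $i$ answers, the next input is fixed, so the next answer is a linear function of $A$. By Fubini's theorem and induction on $i$, the conditional law of $A$ given all the answers is the normalized restriction of its density to the set of matrices consistent with them. The answers also determine $C$, $P_\perp$ and $Q_\perp$. We can therefore write the consistent matrices as
\[
A=A_0+P_\perp DQ_\perp^T,\qquad D=P_\perp^T(A-C)Q_\perp\in\R^{(m-k_1)\times(n-k_2)},
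\]
where $A_0$ is determined by the answers. Clearly $\|D\|\le\|A-C\|$.

The difference $\|A\|_F^2-\|D\|_F^2$ is an affine function of $D$. Hence the conditional density of $D$ is proportional to $\exp(-\|D\|_F^2/(2\varsigma^2)+\Psi(D))$ with $\Psi$ convex. Put $\phi(D)=e^{\Psi(D)}+e^{\Psi(-D)}$, $Z=\varsigma\Gamma$ and $K=\{D:\|D\|\le t\}$. By the symmetry of $Z$ and $K$,
\[
\PP(D\in K\mid\text{answers})=\frac{\EE[\phi(Z)\mathbf 1_K(Z)]}{\EE\,\phi(Z)}.
\]
The function $\phi$ is even and convex, so its sublevel sets are symmetric and convex. For every $a>0$, \eqref{gci} therefore gives
\[
\PP(Z\in K,\ \phi(Z)>a)\le\PP(Z\in K)\,\PP(\phi(Z)>a).
\]
Integration over $a$ shows that the above quotient is at most $\PP(Z\in K)$.
\end{proof}

We also need the following standard estimate.

\begin{lemma}\label{lowertail}
For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all large $M$, an $M\times M$ standard Gaussian matrix satisfies
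$\PP\big(\|\Gamma\|\le2\sqrt{(1-\epsilon)M}\,\big)\le e^{-c_\epsilon M^2}$.
\end{lemma}

\begin{proof}
The function $f(\Gamma)=M^{-1}\sum_i\big(\sigma_i(\Gamma)/\sqrt M-2\sqrt{1-\epsilon}\,\big)_+$ vanishes on the event in question. By Mirsky's inequality it is $M^{-1}$-Lipschitz in the Frobenius norm. The quarter-circle law on $[0,2]$ gives $\liminf_{M\to\infty}\EE f>0$. Gaussian concentration now yields $\PP(f=0)\le\exp(-M^2(\EE f)^2/2)$.
\end{proof}

\section{The lower bound for all matrix-vector methods}\label{lower}

We first build a density to which Theorem~\ref{compare} applies. Let $\tau$ be as in Assumption~\ref{ass}, and put $\tau_0=\tau(1)$, which is positive. Fix $\Lambda>1$ such that $\tau>0$ on $(0,\Lambda)$, and define
\begin{equation}\label{nu}
\tilde\tau=\min(\tau,\tau_0)\mathbf 1_{(0,\Lambda]},\qquad
\nu=\int_0^\Lambda\omega_t\,\tilde\tau(t)\,dt,\qquad
F(\lambda)=\int\log|\lambda-y|\,d\nu(y).
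\end{equation}
Then $\nu\le\mu$. The density of $\nu$ is positive on $(0,\Lambda)$ and is $O(\lambda^{-1/2})$. Its mass $\tau_0+\int_1^\Lambda\tau$ is at most $1+\tau_0$ and can be made arbitrarily close to this value by the choice of $\Lambda$.

\begin{lemma}\label{convex}
The function $F$ is Lipschitz on $[0,\infty)$. For matrices of any fixed size, $A\mapsto2\tau_0\|A\|_F^2-\tr F(AA^T)$ is convex.
\end{lemma}

\begin{proof}
By \eqref{arcsine},
\[
F'(\lambda)=\int_0^\lambda\frac{\tilde\tau(t)\,dt}{\sqrt{\lambda(\lambda-t)}}=\int_0^1\frac{\tilde\tau(\lambda x)}{\sqrt{1-x}}\,dx .
\]
Since $\tilde\tau$ is nonincreasing and bounded by $\tau_0$, the derivative $F'$ is nonincreasing and $0\le F'\le2\tau_0$. Thus $2\tau_0\lambda-F(\lambda)$ is convex and nondecreasing, and $\psi(\sigma)=2\tau_0\sigma^2-F(\sigma^2)$ is even and convex. For such a $\psi$, the function $\sum_i\psi(\sigma_i(A))$ is convex in $A$ \cite{lewis}.
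\end{proof}

The next lemma will allow us to pass from this density to prescribed singular values. For $0<\eta<1$, let $\nu_\eta$ be the restriction of $(1-\eta)\nu$ to $[\eta,\Lambda]$. We call points $y_1<\cdots<y_N$ of $[\eta,\Lambda]$, depending on $k$, {\em nodes for $\nu_\eta$} if
\begin{equation}\label{nodes}
\frac1k\sum_{l=1}^N\delta_{y_l}\to\nu_\eta\ \text{ weakly},\qquad y_{l+1}-y_l\ge\frac{c'}k ,
\end{equation}
where $\delta_y$ is the unit mass at $y$ and $c'>0$ is independent of $k$. Since $\nu_\eta$ has a bounded density, its quantiles at the levels $l/k$ are nodes.

\begin{lemma}\label{lagrange}
Let $\beta>0$. If $\eta$ is small enough and $y_1,\dots,y_N$ are nodes for $\nu_\eta$, then for all large $k$ every polynomial $f$ of degree less than $N$ satisfies
\[
\sup_{\lambda\ge0}|f(\lambda)|e^{-kF(\lambda)}\le e^{\beta k}\max_{l}|f(y_l)|e^{-kF(y_l)} .
\]
\end{lemma}

\begin{proof}
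Put $F_\eta(\lambda)=\int\log|\lambda-y|\,d\nu_\eta(y)$. The density of $\nu-\nu_\eta$ tends to zero in $L^{3/2}$ as $\eta\to0$. By H\"older's inequality, $F_\eta\to F$ uniformly on $[0,\Lambda+1]$. For $\lambda\ge\Lambda+1$ we have $F_\eta\le F$. Hence, for small $\eta$,
\[
F_\eta\le F+\beta/5\ \text{ on }[0,\infty),\qquad F_\eta\ge F-\beta/5\ \text{ on }[0,\Lambda].
\]

Let $L_l(\lambda)=k^{-1}\sum_{j\ne l}\log|\lambda-y_j|$. Replace $\log|x|$ by the larger continuous function $\log\max(|x|,\vartheta)$, let $k\to\infty$, and then let $\vartheta\to0$. This gives $L_l\le F_\eta+o(1)$ uniformly in $l$ and on compact sets. At $\lambda=y_l$, the separation in \eqref{nodes} shows that the replacement changes $L_l$ by at most
\[
\frac2k\sum_{1\le i\le\vartheta k/c'}\log\frac{\vartheta k}{c'i}\le\frac{2\vartheta}{c'} .
\]
Thus also $L_l(y_l)\ge F_\eta(y_l)-o(1)$ uniformly in $l$. Outside a fixed compact set we have $L_l(\lambda)\le(N/k)\log\lambda\le F(\lambda)$, because $\lim N/k$ is smaller than the mass of $\nu$.

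For large $k$ it follows that $L_l(\lambda)-L_l(y_l)\le F(\lambda)-F(y_l)+4\beta/5$ for all $l$ and all $\lambda\ge0$. The claim now follows from the Lagrange formula, which gives
\[
|f(\lambda)|\le\sum_l|f(y_l)|e^{k(L_l(\lambda)-L_l(y_l))}.\qedhere
\]
\end{proof}

\begin{theorem}\label{lowerthm}
Let Assumption~\ref{ass} hold and let $\epsilon\in(0,1)$. There are $c>0$ and $\delta_k\to0$ with the following property. For all large $k$ and all $m,n\ge r+2k+1$, there is a random $m\times n$ matrix $A$ of rank $r$ with
\begin{equation}\label{tolerance}
|\sigma_j(A)/\sigma_j-1|\le\delta_k,\qquad j=1,\dots,r,
\end{equation}
such that the output $C$ of every method with $2k+1$ products satisfies
\begin{equation}\label{lowerbound}
\PP\big(\|A-C\|\le(1-\epsilon)\gamma_k^*\big)\le e^{-ck^2}.
\end{equation}
If $\sigma_j=\zeta j^{-\alpha}$, with $r$ and $\gamma_k^*$ as in Proposition~\ref{regvar}, then any $\delta_k\to0$ with $\log(1/\delta_k)=o(k)$ may be used.
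\end{theorem}

\begin{proof}
Scale so that $\gamma_k^*=1$. With $c_\epsilon$ from Lemma~\ref{lowertail}, put
\[
c_0=c_\epsilon(1-\epsilon)^2\tau_0^2,\qquad\beta=\frac{c_0}{2(1+\tau_0)} .
\]
Choose $\Lambda$ and then $\eta$ so that the mass of $\nu_\eta$ exceeds $1+(1-\epsilon)\tau_0$ and Lemma~\ref{lagrange} applies. Take nodes $y_1,\dots,y_N$ for $\nu_\eta$, and put $M=N-k-2$. For large $k$,
\begin{equation}\label{sizes}
M\ge(1-\epsilon)\tau_0k,\qquad N\le(1+\tau_0)k .
\end{equation}

{\em Step 1: the random matrix.} Every nondegenerate subinterval of $[\eta,\Lambda]$ has strictly larger $\mu$-mass than $\nu_\eta$-mass. By \eqref{count}, it eventually contains more of the $\lambda_j$ than of the nodes. Using partitions whose mesh tends to zero slowly, we can assign distinct indices $j(l)$ to the nodes so that $\max_l|y_l-\lambda_{j(l)}|\to0$. Put $\ell=k^{-2}$.

In the case $\sigma_j=\zeta j^{-\alpha}$, the $\lambda_j$ in $[\eta,\Lambda]$ are separated by a constant times $1/k$. There we take the numbers $\lambda_{j(l)}$ themselves as the nodes, and put $\ell=\min(k^{-2},\eta\delta_k)$. In both cases $\log(1/\ell)=o(k)$.

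Replace each $\lambda_{j(l)}$ by an independent uniform point $x_l$ of $I_l=[y_l,y_l+\ell]$, and keep the other $\lambda_j$. Let $A=O_1\Sigma_0O_2^T$, where $\Sigma_0$ is the $m\times n$ diagonal matrix with these $r$ squared singular values and $O_1,O_2$ are independent Haar orthogonal matrices. Then \eqref{tolerance} holds.

{\em Step 2: one division of the products.} We may assume that the method makes exactly $2k+1$ products. Fix $k_1+k_2=2k+1$. Let $\mathcal E$ be the event that the method makes $k_1$ products with $A^T$ and $k_2$ with $A$, and that $\|A-C\|\le1-\epsilon$. There are $2k+2$ such events, so it suffices to bound each of them. After a transposition we may assume $k_1<k_2$.

For arbitrary $x\in(0,\infty)^N$, let $\varphi(x)$ be the probability of $\mathcal E$ when the $N$ replaced values are fixed at $x_1,\dots,x_N$. This is a symmetric function of $x$. Put
\[
m'=M+k_1<N,\qquad n'=M+k_2,\qquad a=(n'-m'-1)/2 ,
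\]
so that $a$ is a nonnegative integer. On $(0,\infty)^{m'}$ define
\[
w(x)=\prod_{i<j}|x_i-x_j|\prod_{i}x_i^ae^{-kF(x_i)},\qquad\mathcal Z=\int w(x)\,dx .
\]

{\em Step 3: $w$ is nearly maximal on a set of nodes.} As a function of one variable $x_i$, the product $w(x)\prod_j(1+x_j)^2$ has the form $|f(x_i)|e^{-kF(x_i)}$. Here $f$ is a polynomial of degree at most
\[
m'-1+a+2=M+k+1=N-1 .
\]
Apply Lemma~\ref{lagrange} to each variable in turn, and use $\int_0^\infty(1+x)^{-2}dx=1$. We obtain a set $J$ of $m'$ distinct indices such that, with $y_J=(y_l)_{l\in J}$,
\[
\mathcal Z\le\sup_x\,w(x)\prod_j(1+x_j)^2\le e^{\beta km'}(1+\Lambda)^{2m'}w(y_J).
\]
In particular, $\mathcal Z$ is finite. On the box $\prod_{l\in J}I_l$ we have $w\ge e^{-O(k)}w(y_J)$, by \eqref{nodes}, the bound $\ell\le k^{-2}$ and the Lipschitz continuity of $F$. Together with \eqref{sizes}, this gives
\begin{equation}\label{box}
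w/\mathcal Z\ge e^{-c_0k^2/2-O(k)}\quad\text{on }\prod_{l\in J}I_l .
\end{equation}

{\em Step 4: the Gaussian comparison.} Let $\hat A\in\R^{m'\times n'}$ have a density proportional to $\exp(-k\tr F(\hat A\hat A^T))$. By the Jacobian formula for the SVD \cite[Chapters 2--3]{muir}, the unordered eigenvalues of $\hat A\hat A^T$ have the density $w/\mathcal Z$. By Lemma~\ref{convex}, Theorem~\ref{compare} applies to $\hat A$ with $\varsigma^2=1/(4\tau_0k)$.

Fix the values $x_l$, $l\notin J$. Place the $r-m'$ singular values that are now fixed on the diagonal of an $(m-m')\times(n-n')$ matrix $A_1$. This is possible because $m,n\ge r+2k+1\ge r+n'-m'$. Run the given method on
\[
O_1\begin{pmatrix}\hat A&0\\0&A_1\end{pmatrix}O_2^T .
\]
Regard $O_1,O_2$ as part of the seed, and stop with output zero if the method is about to exceed either of the budgets $k_1,k_2$. Each product then costs one product with $\hat A$ or $\hat A^T$. On the event $\mathcal E$, the leading $m'\times n'$ block of $O_1^TCO_2$ approximates $\hat A$ within $1-\epsilon$. Given its singular values, the displayed matrix has the law used to define $\varphi$.

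Since $m'-k_1=n'-k_2=M$, Theorem~\ref{compare}, Lemma~\ref{lowertail} and \eqref{sizes} yield, with $\Gamma$ of order $M$,
\[
\int\varphi(x)\frac{w(x_J)}{\mathcal Z}\,dx_J\le\PP\big(\|\Gamma\|\le2(1-\epsilon)\sqrt{\tau_0k}\,\big)\le e^{-c_0k^2}.
\]
Restrict the integral to the box in \eqref{box}, and average over $x_l\in I_l$ for $l\notin J$. We get
\[
\PP(\mathcal E)\le\ell^{-m'}e^{c_0k^2/2+O(k)}e^{-c_0k^2}=e^{-c_0k^2/2+o(k^2)} .
\]
The estimate is uniform in $(k_1,k_2)$, so \eqref{lowerbound} holds with $c=c_0/3$.
\end{proof}

\begin{remark}\label{fullrank}
The null spaces serve only to handle unequal divisions of the products. For methods limited to $k$ products with each of $A$ and $A^T$, it is enough to consider $(k_1,k_2)=(k+1,k)$. The proof then works for $m>n=r$, that is, for overdetermined problems of full column rank.
\end{remark}

\begin{remark}\label{rhs}
The extra product in Theorem~\ref{lowerthm} pays for a right-hand side $b=Ax_{true}+e$ with $(x_{true},e)$ independent of $A$. Moreover, the method may be told $o(k^2)$ bits that depend on $A$ in any way. A union bound over their values only reduces $c$ in \eqref{lowerbound}.
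\end{remark}

\section{The accuracy of Golub-Kahan bidiagonalization in the multiple and simple singular value cases}\label{upper}

If $\sigma_i$ is multiple, some associated right singular vector is orthogonal to all the spaces $\mathcal K_k(A^TA,A^Tb)$ \cite{jia20}, so $\gamma_k\ge\sigma_i$ for every $k$. To approximate $A$ itself we therefore use the block process. For $\Omega\in\R^{m\times p}$, let $\Pi$ be the orthogonal projector onto
\[
\mathcal K=\operatorname{range}\big(A^T\Omega,\ (A^TA)A^T\Omega,\ \dots,\ (A^TA)^{q-1}A^T\Omega\big).
\]
In $q$ block steps, that is, with $2pq$ products, one obtains $A\Pi$. For $\Omega=b$ and $q=k$, this is the approximation in \eqref{gammak}.

Throughout the section we scale so that $\gamma_k^*=1$, and thus $\lambda_j=\sigma_j(A)^2$. Put $W=U^T\Omega$ and denote its rows by $w_j^T$. Then $(A^TA)^lA^T\Omega=V\Sigma^{2l+1}W$.

For $\lambda,y>1$ put $z(\lambda)=e^{-G(\lambda)}$ and
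\[
g(\lambda,y)=\log\left|\frac{1-z(\lambda)z(y)}{z(\lambda)-z(y)}\right| ,
\]
and put $g(\lambda,y)=0$ for $0\le y\le1$. This is the Green's function of the complement of $[0,1]$. We write $z_j=z(\lambda_j)$. The first lemma is of the type used in \cite{bk,kuij}.

\begin{lemma}\label{green}
For $\lambda>1$ let $S(\lambda)=\int g(\lambda,y)\,d\mu(y)$ and $R(\lambda)=\int_1^\infty G(\lambda/t)\tau(t)\,dt$. Then $G=R+S$, the function $R$ is positive and increasing, and $0\le S\le S_0$ for a finite constant $S_0$.
\end{lemma}

\begin{proof}
The probability measure $\mu_1=\int_1^\infty\omega_t\tau(t)\,dt$ agrees with $\mu$ on $(1,\infty)$. By \eqref{arcsine}, $\int\log|x-y|\,d\mu_1(y)$ is constant for $x\in[0,1]$, and it exceeds this constant by $R(\lambda)$ at $x=\lambda$. Let $\chi_\lambda$ be the harmonic measure on $[0,1]$ seen from $\lambda$. The balayage formula \cite[Section II.4]{st} reads
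\[
g(\lambda,y)=G(\lambda)-\log|\lambda-y|+\int\log|x-y|\,d\chi_\lambda(x).
\]
Integration against $\mu_1$ gives $S=G-R$. The properties of $R$ follow from those of $G$, since $\tau>0$ near $1$. Finally, $G(\lambda)-G(\lambda/t)\le\log4t$ for $t\ge1$, so we may take $S_0=\int_1^\infty\tau(t)\log4t\,dt$.
\end{proof}

The second lemma spreads the cost of suppressing unwanted singular values over the $p$ columns. It uses the classical Blaschke-Potapov factors \cite{potapov}.

\begin{lemma}\label{interp}
Partition $\{j:\lambda_j>1+q^{-2}\}$ into sets $\mathcal T,\mathcal I,\mathcal J$ with $p'=p-|\mathcal J|\ge1$, and let $0\le h<q$. There are a $p\times p'$ matrix function $\Theta$ and a $p\times p'$ matrix polynomial $P$ of degree at most $h$, both depending on $W$ only through its rows in $\mathcal I\cup\mathcal J$, with the following properties.
\begin{enumerate}
\item[(i)] For $i\in\mathcal T$, the $p'$ singular values of $\Theta(z_i)$ are at most one, and their product is $\exp(-\sum_{j\in\mathcal I}g(\lambda_i,\lambda_j))$.
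\item[(ii)] The matrix $X$ with rows $w_j^TP(\lambda_j)$ has zero rows in $\mathcal J$. It splits as $X=Y+E$, where $Y$ has the rows $z_i^{-h}w_i^T\Theta(z_i)$ for $i\in\mathcal T$ and zero rows otherwise, and
\[
\|\Delta E\|\le17q\|\Delta W\|\quad\text{for every diagonal matrix }\Delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Start with a constant $\Theta$ whose $p'$ columns are orthonormal and orthogonal to all $w_j$, $j\in\mathcal J$. For each $j\in\mathcal I$ in turn, let $\Pi_j$ be the orthogonal projector onto a line in $\R^{p'}$ containing $\Theta(z_j)^Tw_j$, and multiply $\Theta(z)$ on the right by
\[
I-\Pi_j+\frac{z-z_j}{1-z_jz}\,\Pi_j .
\]
This enforces $w_j^T\Theta(z_j)=0$ and preserves the earlier conditions. Each factor has norm at most one for $|z|\le1$, and its determinant is $(z-z_j)/(1-z_jz)$. This proves (i).

Expand $\Theta(z)=\sum_{l\ge0}\Theta_lz^l$, and put $\Theta_l=0$ for $l<0$. Cauchy's estimate gives $\|\Theta_l\|\le1$. With the Chebyshev polynomials $T_l$, define
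\begin{equation}\label{cheb}
P(\lambda)=\Theta_h+2\sum_{l=1}^hT_l(2\lambda-1)\Theta_{h-l}.
\end{equation}
Then $w_j^TP\equiv0$ for $j\in\mathcal J$. For $\lambda>1$ and $z=z(\lambda)$ we have $2T_l(2\lambda-1)=z^l+z^{-l}$, and hence
\begin{equation}\label{series}
P(\lambda)=z^{-h}\Theta(z)+\sum_{l\ge1}z^l(\Theta_{h-l}-\Theta_{h+l}).
\end{equation}

Note that $G(1+q^{-2})=2\operatorname{arcsinh}(1/q)$ lies between $1/q$ and $2/q$. For the rows with $\lambda_j\le1+q^{-2}$, use \eqref{cheb} and $|T_l(2\lambda_j-1)|\le e^2$. For the rows in $\mathcal T\cup\mathcal I$, only the sum in \eqref{series} contributes to $E$, and $z_j\le e^{-1/q}$. Thus $E$ is a sum of terms $DWB$, where $D$ is diagonal, $\|B\|\le2$, and the norms $\|D\|$ add up to at most $(e^2+1)q$. Diagonal matrices commute, so (ii) follows.
\end{proof}

\begin{theorem}\label{block}
Let the nonzero singular values of $A$ satisfy Assumption~\ref{ass}, and let $\epsilon>0$. There is $q_0$, depending only on $\epsilon$ and the data in that assumption, such that the following holds for every fixed $q\ge q_0$. If $p=\lfloor k/q\rfloor$ and $\Omega$ is standard Gaussian, then
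\[
\PP\big(\|A-A\Pi\|\le(1+\epsilon)\gamma_k^*\big)\to1 .
\]
\end{theorem}

\begin{proof}
We take $q$ large and then $k$ large. Constants $c_1,c_2,\dots$ and implied constants are independent of both. Put $h=q-1-h_0$ and $d=\lceil p/q\rceil$. By the decay of $\tau$, there is $\Lambda_q=q^{O(1)}$ with $\Lambda_q\ge2$ and $\mu((\Lambda_q,\infty))\le q^{-5}$.

The matrix $W$ is standard Gaussian. For $\Delta=\diag(\min(1,\lambda_j)^{h_0})$, relations \eqref{count} and \eqref{tail} give $\|\Delta\|_F^2=O(k)$. Since $\EE\|\Delta W\|\le\|\Delta\|_F+\sqrt p$, Gaussian concentration (see \cite[Section 10.1]{hmt} for both facts) shows that, with probability tending to one,
\begin{equation}\label{normW}
\|\Delta W\|\le c_1\sqrt k .
\end{equation}

{\em Step 1: groups of singular values.} Divide $(1+\epsilon,\infty)$ into $O(q^5)$ intervals of $\mu$-mass at most $q^{-5}$. Fix one of them, and let $\mathcal T$ be the set of indices $i$ with $\lambda_i$ in it. Choose a union $\mathcal O\subset(1+q^{-2},\infty)$ of at most two open intervals, with $\mu(\mathcal O)\le q^{-3}$, that contains $(\Lambda_q,\infty)$ and the closure of the fixed interval. Put $\mathcal J=\{j\notin\mathcal T:\lambda_j\in\mathcal O\}$, and let $\mathcal I$ consist of the remaining indices with $\lambda_j>1+q^{-2}$. By \eqref{count},
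\[
|\mathcal T|\le d/q^2,\qquad|\mathcal J|\le p/q .
\]

Apply Lemma~\ref{interp}. As $\lambda$ ranges over the fixed interval, the functions $g(\lambda,\cdot)$ are uniformly bounded and equicontinuous on the compact set $[1,\Lambda_q]\setminus\mathcal O$. Hence, uniformly in $i\in\mathcal T$,
\[
\sum_{j\in\mathcal I}g(\lambda_i,\lambda_j)\le kS(\lambda_i)+o(k).
\]
Let $s_i$ be the $d$th largest singular value of $\Theta(z_i)$. By part (i) of the lemma, $s_i^{p'-d+1}$ is at least the product of all the singular values. Since $p'-d+1\ge p(1-2/q)$, we find
\[
\log(1/s_i)\le qS(\lambda_i)+c_2\le qS_0+c_2 .
\]
Lemma~\ref{green} then gives
\begin{equation}\label{growth}
z_i^{-h}s_i\ge\exp\big(hR(\lambda_i)-(q-h)S_0-c_2\big)\ge\exp\big(qR(1+\epsilon)-c_3\big)=:H .
\end{equation}

{\em Step 2: a smallest singular value.} Condition on the rows of $W$ outside $\mathcal T$. The vectors $\xi_i=\Theta(z_i)^Tw_i/s_i$, $i\in\mathcal T$, are then independent centered Gaussian vectors. The covariance of each lies between an orthogonal projector of rank $d$ and $K^2I$, where $K=e^{qS_0+c_2}$. Let $\Xi$ be the matrix with these columns. Comparison with a standard Gaussian matrix gives $\|\Xi\|\le3K\sqrt p\le3K\sqrt{qd}$ with probability tending to one.

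For a fixed unit vector $x$, the covariance of $\Xi x$ dominates a matrix $B$ with $0\preceq B\preceq I$ and $\tr B=d$. By Markov's inequality applied to $\exp(-2\|\Xi x\|^2)$,
\[
\PP\big(\|\Xi x\|\le\sqrt d/2\big)\le e^{d/2}\det(I+4B)^{-1/2}\le(e/5)^{d/2}.
\]
The unit sphere of $\R^{\mathcal T}$ has a $(12K\sqrt q)^{-1}$-net with at most $(36K\sqrt q)^{d/q^2}=e^{O(d/q)}$ points. A union bound over this net shows that, with probability tending to one, $\|\Xi x\|\ge\sqrt d\,\|x\|/4$ for all $x$.

Let $X_{\mathcal T}$ consist of the rows of $X$ in $\mathcal T$. By \eqref{normW}, \eqref{growth} and Lemma~\ref{interp}(ii), it has full row rank, and its smallest singular value is at least
\[
H\sqrt d/4-17c_1q\sqrt k\ge H\sqrt k/(8q).
\]

{\em Step 3: the error.} Given $x\in\R^{\mathcal T}$, choose $f\in\R^{p'}$ with $X_{\mathcal T}f=\Sigma_{\mathcal T}^{-2h_0}x$ and $\|f\|\le8q\|x\|/(H\sqrt k)$. The vector $V\Sigma^{2h_0+1}Xf$ belongs to $\mathcal K$, because $h+h_0=q-1$. Its components in $\mathcal T$ form $V_{\mathcal T}\Sigma_{\mathcal T}x$, and those in $\mathcal J$ vanish. All other indices have $\lambda_j\le\Lambda_q$, so the remaining part has norm at most $\Lambda_q^{h_0+1/2}\|\Delta E\|\|f\|$. Therefore
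\[
\|(I-\Pi)V_{\mathcal T}\Sigma_{\mathcal T}\|\le q^{O(1)}e^{-qR(1+\epsilon)} .
\]
Summing over the $O(q^5)$ groups, we obtain, with probability tending to one,
\[
\|A-A\Pi\|=\|(I-\Pi)V\Sigma\|\le\sqrt{1+\epsilon}+q^{O(1)}e^{-qR(1+\epsilon)} .
\]
This is at most $1+\epsilon$ for large $q$.
\end{proof}

For the standard model with simple singular values, a single starting vector suffices. Let $\theta_1^{(k)}\ge\cdots\ge\theta_k^{(k)}$ be the Ritz values, and let $C_j$ be the rank $j$ truncated SVD of $P_{k+1}B_kQ_k^T$.

\begin{theorem}\label{single}
Let $\alpha>0$. Assume that, uniformly for $j\le k$,
\begin{equation}\label{singleass}
\sigma_j(A)=\zeta j^{-\alpha}\big(1+O(k^{-2})\big),\qquad|u_j^Tb|\ge e^{-o(k)}\|b\|>0 .
\end{equation}
Then $\gamma_k\le(\kappa_\alpha^\alpha+o(1))\zeta k^{-\alpha}$. Moreover, for each $\epsilon\in(0,1)$, all large $k$ and all $j\le(1-\epsilon)k/\kappa_\alpha$, we have $\sigma_{j+1}(A)<\theta_j^{(k)}\le\sigma_j(A)$, and $C_j$ is a near best rank $j$ approximation to $A$.
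\end{theorem}

\begin{proof}
Write $\sigma_j=\sigma_j(A)$, take $\tau$ as in Proposition~\ref{regvar}, and scale so that $\kappa_\alpha^\alpha\zeta k^{-\alpha}=1$. Then $\lambda_j=x_j^{-2\alpha}$ with $x_j=\kappa_\alpha j/k+O(k^{-2})$ for $j\le k$, while $\lambda_j<1$ for $j\ge k$. Put $j_0=\lfloor(1-\epsilon)k/\kappa_\alpha\rfloor$ and fix $i\le j_0$. Apply Lemma~\ref{interp} with $\Omega=b$, $q=k$, $h=k-1$, $\mathcal T=\{i\}$ and $\mathcal J=\emptyset$.

For $x,y\in(0,1)$, a direct calculation gives
\[
g(x^{-2\alpha},y^{-2\alpha})=\log\frac{\big(\sqrt{1-x^{2\alpha}}+\sqrt{1-y^{2\alpha}}\big)^2}{|x^{2\alpha}-y^{2\alpha}|}=O\Big(1+\log\frac1{|x-y|}\Big).
\]
The terms with $0<|i-j|\le\vartheta k$ therefore contribute $O(\vartheta\log(1/\vartheta))$ to $k^{-1}\sum_{j\in\mathcal I}g(\lambda_i,\lambda_j)$. The other terms form a Riemann sum of a uniformly continuous function. Letting $\vartheta\to0$, we see that the whole expression is at most $S(\lambda_i)+o(1)$, uniformly in $i\le j_0$.

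By Lemma~\ref{green}, the only nonzero entry $Y_i$ of $Y$ satisfies $|Y_i|\ge\|b\|e^{(k-1)R(\lambda_i)-o(k)}$. Here $R(\lambda_i)$ is bounded away from zero. The vector
\[
V\Sigma X/Y_i=\sigma_iv_i+V\Sigma E/Y_i
\]
lies in $\mathcal K$, and $\|E\|\le17k\|b\|$. Let $A_{j_0}$ be the rank $j_0$ truncated SVD of $A$. Since $\sigma_1=O(k^\alpha)$, it follows that $\|A_{j_0}(I-\Pi)\|\le e^{-ck}$ for some $c>0$. Consequently,
\[
\gamma_k\le\sigma_{j_0+1}+e^{-ck},\qquad
\sigma_j\ge\theta_j^{(k)}\ge\sigma_j(A_{j_0}\Pi)\ge\sigma_j-e^{-ck}\quad(j\le j_0).
\]
As $\epsilon$ is arbitrary, the bound on $\gamma_k$ follows.

Finally, $C_j=A\Pi'$, where $\Pi'$ projects onto the $j$ leading right singular vectors of $A\Pi$. Let $D$ be the positive part of $A^TA-\sigma_{j+1}^2I$. Since $D\succeq A^TA-\sigma_{j+1}^2I$ and $D\succeq0$,
\[
\|A-C_j\|^2\le\sigma_{j+1}^2+\tr D-\tr(\Pi'D)\le\sigma_{j+1}^2+\sum_{i\le j}\big(\sigma_i^2-(\theta_i^{(k)})^2\big).
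\]
The last sum is exponentially small, whereas $\sigma_j-\sigma_{j+1}$ is at least a constant times $1/k$. This proves the interlacing and \eqref{near}.
\end{proof}

\begin{remark}
The condition on $b$ in \eqref{singleass} holds with probability $1-O(1/k)$ under the Picard model $|u_j^TAx_{true}|=\sigma_j^{1+\beta}$ of \cite{jia20} with Gaussian white noise, provided that $\zeta,\beta$ are fixed and $\|b\|$ stays bounded. Indeed, a normal variable with mean $a\ne0$ has modulus at most $|a|/k^2$ with probability $O(k^{-2})$, whatever its variance.
\end{remark}

\section{Best attainable and near best approximations and their implications on LSQR}\label{impl}

Let $\mathcal A_k$ be the set of $m\times n$ matrices of rank $r$ that satisfy \eqref{tolerance}. Let $e_k$ be the infimum of the numbers $t$ for which some method with $2k$ products achieves $\PP(\|A-C\|\le t)\ge\frac12$ for every $A\in\mathcal A_k$.

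\begin{theorem}\label{main}
Let $m,n\ge r+2k+1$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass}, if $\delta_k\to0$ sufficiently slowly, then $e_k/\gamma_k^*\to1$. In particular, if $\sigma_j=j^{-\alpha}L(j)$ is nonincreasing with $\alpha>0$ and $L$ slowly varying, and $r/k\to\infty$, then
\[
\frac{e_k}{\sigma_{k+1}}\to\kappa_\alpha^\alpha .
\]
\item[(ii)] Let $\sigma_j=\zeta j^{-\alpha}$, $r/k\to\infty$, $\delta_k\le k^{-2}$ and $\log(1/\delta_k)=o(k)$. Then the same limit holds. For $A\in\mathcal A_k$ and $b$ as in \eqref{singleass}, the approximation in LSQR satisfies $\gamma_k\le(1+o(1))e_k$.
\item[(iii)] In the setting of (ii), fix $\epsilon\in(0,1)$ and let $k$ be large. Then $k$ steps of Golub-Kahan bidiagonalization provide near best approximations of all ranks $j\le(1-\epsilon)k/\kappa_\alpha$. On the other hand, for some $c>0$ and some random $A\in\mathcal A_k$, every method with $2k+1$ products has probability at most $e^{-ck^2}$ of returning a near best approximation of any rank $j\ge(1+\epsilon)k/\kappa_\alpha$.
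\end{enumerate}
\end{theorem}

\begin{proof}
Every sequence of matrices from $\mathcal A_k$ satisfies Assumption~\ref{ass}. Hence Theorem~\ref{block} gives $\limsup e_k/\gamma_k^*\le1$. Theorem~\ref{lowerthm} gives $\liminf e_k/\gamma_k^*\ge1$, provided that $\delta_k$ eventually dominates each of the tolerances associated with $\epsilon=\frac12,\frac13,\dots$. With Proposition~\ref{regvar}, this proves (i).

Part (ii) follows in the same way from the last sentence of Theorem~\ref{lowerthm}, together with Theorem~\ref{single}. The latter theorem also gives the first claim of (iii). For the second claim, a near best approximation of rank $j\ge(1+\epsilon)k/\kappa_\alpha$ has error less than $\sigma_j(A)\le((1+\epsilon)^{-\alpha}+o(1))\gamma_k^*$, so \eqref{lowerbound} applies.
\end{proof}

\begin{remark}
In the sense of part (iii), a near best rank $j$ approximation costs $(2\kappa_\alpha+o(1))j$ products. The constant $2\kappa_\alpha$ equals $4$ for $\alpha=\frac12$, $\pi$ for $\alpha=1$, and $2.622\ldots$ for $\alpha=2$. The error factor $\kappa_\alpha^\alpha$ tends to $2$ as $\alpha\to\infty$. Thus faster algebraic decay makes the limiting error factor approach two rather than one.
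\end{remark}

\begin{remark}
Since $\kappa_\alpha>1$ for every $\alpha$, the case $j=k$ falls under the negative statement in (iii), for moderately as well as mildly ill-posed problems. By Remark~\ref{rhs}, no method with $2k$ products, Krylov or not, can guarantee a near best rank $k$ approximation on $\mathcal A_k$ for large $k$, even when it is given such a right-hand side. This is a statement about approximating $A$. It does not say that the LSQR iterates are inaccurate, because the near best property is not necessary for good regularized solutions \cite{jia20}.
\end{remark}

\begin{remark}
Some hypothesis on the spectrum is needed for the optimality of Golub-Kahan bidiagonalization. Let $A$ be the $(r+1)\times r$ lower bidiagonal matrix with all nonzero entries $\frac12$, so that $\sigma_j=\cos\frac{\pi j}{2r+2}$. Let $b$ be the first canonical vector and $r=\lceil(1+\epsilon)k\rceil$ with $\epsilon>0$ small. Then $\gamma_k=\cos\frac{\pi}{2(r-k)+2}\to1$. However, the randomized range finder with the same $2k$ products has expected error $O(\sqrt\epsilon)$ for large $k$. This follows from \cite[Theorem 10.6]{hmt} with oversampling $\lfloor\epsilon k\rfloor$.
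\end{remark}

\section{Conclusions}\label{concl}

For regularly varying singular values, and more generally under Assumption~\ref{ass}, we have found the leading constant in the smallest 2-norm error that $2k$ products with $A$ and $A^T$ can guarantee. Randomized block Golub-Kahan bidiagonalization approaches this constant whatever the multiplicities within that class. For $\sigma_j=\zeta j^{-\alpha}$ and right-hand sides satisfying \eqref{singleass}, the process inside LSQR already attains it. For large $k$, the failure of its rank $k$ approximation to be near best is therefore shared by every method that accesses $A$ through products.

The results are asymptotic, assume exact arithmetic, and do not cover severely ill-posed problems with a fixed geometric decay rate. The lower bound uses a small perturbation of the prescribed singular values, which may be as small as $e^{-o(k)}$ in the standard model. We have not proved it for singular values that are known to the method exactly.

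\end{document}
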